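# The split equilibrium problem with arbitrary update order and unbounded delays

Claude

*Autonomous unpublished manuscript*

**Abstract**

He's algorithms for the split equilibrium problem solve every regularized subproblem anew at each step. We let each subproblem keep its last solution until it is solved again. The setting is a solvable problem in real Hilbert spaces, with monotone bi-functions satisfying the standard conditions. For regularization parameters in a compact subinterval of $(0,+\infty)$, we prove weak convergence for every update order in which each subproblem occurs infinitely often. Computing times may be unbounded, provided a subproblem is restarted only after its previous solution has been used. The step size does not depend on the delays. The result follows from a combinatorial condition on the delays. This condition also gives a square-summability estimate, and for nondecreasing delay maps it is necessary for that estimate. In finite dimensions we characterize the delays that give convergence from every initial segment. A shrinking projection version converges strongly whenever each iterate eventually ceases to be used as a subproblem input.

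**MSC:** 47J25; 47H09; 65K10; 65Y05

**Keywords:** split equilibrium problem; asynchronous algorithm; unbounded delays; weak and strong convergence

## 1 Introduction

We write $\mathbb N=\{1,2,\dots\}$, and intervals of indices consist of integers. Let $C$ and $K$ be nonempty closed convex subsets of real Hilbert spaces $H_1$ and $H_2$, and let $A:H_1\to H_2$ be a bounded linear operator with adjoint $B$. For a bi-function $F$ on $D\times D$, put $\mathrm{EP}(F)=\{p\in D:F(p,y)\ge0\ \forall y\in D\}$. Given $f_1,\dots,f_k:C\times C\to\mathbb R$ and $g:K\times K\to\mathbb R$, the split equilibrium problem (SEP) of He [1] asks for a point of
$$\Omega=\Big\{p\in\bigcap_{i=1}^k\mathrm{EP}(f_i):Ap\in\mathrm{EP}(g)\Big\}.$$
In terms of the resolvents $T_r^F$ recalled in Section 2, He's first algorithm is
$$\tau_n=\frac1k\sum_{i=1}^kT^{f_i}_{r_n}x_n,\qquad x_{n+1}=P_C\big(\tau_n+\mu B(T^g_{r_n}A\tau_n-A\tau_n)\big).\tag{1.1}$$
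By [1, Theorem 3.1], it converges weakly to a point of $\Omega$ if $\Omega\neq\emptyset$, the bi-functions satisfy (A1)-(A4) below, $\liminf r_n>0$ and $0<\mu<1/\|A\|^2$. A shrinking projection version converges strongly [1, Theorem 3.2]. Related work allows $\mu<2/\|A\|^2$ [2], replaces the resolvents by projection or extragradient steps [3, 4], or lets $r_n$ vanish in viscosity schemes [5].

Each step of (1.1) has to wait for all $k+1$ subproblems. If one simply omits some of them, one is led to unrestricted products of nonexpansive maps. Weak convergence of such products is classical for linear projections [6] and in finite dimensions [7], while the nonlinear results in Hilbert space in [8] need further hypotheses.

The alternative is to reuse old solutions, and two papers of this kind are closest to ours. Combettes and Glaudin [9] proved weak convergence of the resulting iteration for averaged operators, assuming that every operator is updated within each window of a fixed length. Mishchenko, Iutzeler and Malick [10] allowed unbounded computing times in a proximal gradient method in $\mathbb R^d$. For convergence of the iterates they require a unique minimizer or epochs of bounded length. Other asynchronous methods in Hilbert space assume bounded delays [11], or use random updates with step sizes adapted to the delays [12].

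We replace the argument $x_n$ of the $i$th subproblem by an earlier iterate $x_{d_i(n)}$. The two main cases are the following.

**Example 1.1** (Arbitrary order) At step $n$ only the subproblems in a set $J_n$ are solved, and the others keep their old solutions. All indices belong to $J_1$, and each belongs to infinitely many $J_n$. Then $d_i(n)=\max\{l\le n:i\in J_l\}$.

**Example 1.2** (Arbitrary computing times) The processor in charge of subproblem $i$ reads $x_{s_j}$, and its answer is first used at step $t_j$. Only after that does it read again. Thus
$$s_1=t_1=1,\qquad s_j\le t_j<s_{j+1},\qquad d_i(n)=s_j\quad\text{for }t_j\le n<t_{j+1},\tag{1.2}$$
where the sequences $\{s_j\}$ and $\{t_j\}$ depend on $i$.

**Remark 1.1** Example 1.1 is the case $s_j=t_j$ of Example 1.2. In neither example need $n-d_i(n)$ be bounded.

We prove weak convergence under a condition (D) that covers every schedule (1.2). Neither uniqueness of the solution, compactness nor randomness is assumed. When delays are present, we require the regularization parameters to be bounded above. The theorem contains [1, Theorem 3.1]. Its proof also removes the window assumption of [9] for fixed operators evaluated exactly. To our knowledge these conclusions are new. We then give a strong convergence theorem and examine how far (D) is necessary.

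## 2 Preliminaries

The symbols $\to$ and $\rightharpoonup$ stand for strong and weak convergence. Let $D$ be a nonempty closed convex subset of a real Hilbert space $H$. The metric projection $P_D$ is nonexpansive and satisfies
$$\|P_Dx-y\|^2+\|x-P_Dx\|^2\le\|x-y\|^2,\qquad x\in H,\ y\in D.\tag{2.1}$$
If $\bar u=\sum_i\lambda_iu_i$ is a convex combination, then
$$\|\bar u-z\|^2=\sum_i\lambda_i\|u_i-z\|^2-\sum_i\lambda_i\|u_i-\bar u\|^2.\tag{2.2}$$
The standard conditions on $F:D\times D\to\mathbb R$ are, for all $x,y,z\in D$:

- (A1) $F(x,x)=0$;
- (A2) $F(x,y)+F(y,x)\le0$;
- (A3) $\limsup_{t\downarrow0}F(tz+(1-t)x,y)\le F(x,y)$;
- (A4) $F(x,\cdot)$ is convex and lower semicontinuous.

**Lemma 2.1** (see [13, 14]) *Let $F$ satisfy (A1)-(A4) and let $r>0$. For each $x\in H$ there is exactly one $u=T_r^Fx\in D$ such that*
$$F(u,y)+\tfrac1r\langle y-u,u-x\rangle\ge0,\qquad\forall y\in D.$$
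*Both $T_r^F$ and $I-T_r^F$ are firmly nonexpansive, and the fixed point set of $T_r^F$ is the closed convex set $\mathrm{EP}(F)$.*

**Lemma 2.2** (see [15])

*(a) If $T:H\to H$ is nonexpansive, $x_n\rightharpoonup p$ and $x_n-Tx_n\to0$, then $Tp=p$.*

*(b) Let $\emptyset\ne Z\subset H$. If $\lim\|x_n-z\|$ exists for every $z\in Z$ and all weak sequential cluster points of $\{x_n\}$ lie in $Z$, then $\{x_n\}$ converges weakly to a point of $Z$.*

From now on we make the **standing assumptions** that $f_1,\dots,f_k,g$ satisfy (A1)-(A4), $\Omega\ne\emptyset$, $\mu>0$ and $\mu\|A\|^2<2$. Put $\gamma=\min\{1,2-\mu\|A\|^2\}$ and
$$U_r^i=T_r^{f_i},\qquad\sigma_r^i(x)=\|x-T_r^{f_i}x\|\qquad(1\le i\le k),$$
$$U_r^{k+1}=I+\mu B(T_r^g-I)A,\qquad\sigma_r^{k+1}(x)=\sqrt\mu\,\|Ax-T_r^gAx\|.$$

**Lemma 2.3** *Let $1\le i\le k+1$, $x\in H_1$ and $z\in\Omega$.*

*(a) $U_r^i$ is nonexpansive and $\|U_r^ix-z\|^2\le\|x-z\|^2-\gamma\sigma_r^i(x)^2$.*

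*(b) $\|x-U_r^ix\|\le\sqrt2\,\sigma_r^i(x)$, and $\sigma_r^i$ is $\sqrt2$-Lipschitz.*

*(c) $\sigma_r^i\le\sigma_{r'}^i\le(r'/r)\sigma_r^i$ for $0<r\le r'$.*

*Proof* For $i\le k$, (a) and (b) follow from firm nonexpansiveness. Put $Q=(I-T_r^g)A$. Since $I-T_r^g$ is firmly nonexpansive, expanding the square gives
$$\|U_r^{k+1}x-U_r^{k+1}y\|^2\le\|x-y\|^2-\mu(2-\mu\|A\|^2)\|Qx-Qy\|^2.$$
As $Qz=0$, this proves (a) for $i=k+1$. Part (b) follows from $\sqrt\mu\|A\|\le\sqrt2$.

For (c), let $F$ be one of the bi-functions, $a=y-T_r^Fy$ and $b=y-T_{r'}^Fy$. Adding the two defining inequalities and using (A2), we get $\langle a-b,a/r-b/r'\rangle\le0$. By the Cauchy-Schwarz inequality,
$$(\|a\|-\|b\|)\big(\|a\|/r-\|b\|/r'\big)\le0.$$
Hence $\|a\|\le\|b\|\le(r'/r)\|a\|$. □

A *delay system* is a family of maps $d_1,\dots,d_m:\mathbb N\to\mathbb N$ with $d_i(n)\le n$ and $d_i(n)\to\infty$. We call $d_1(n),\dots,d_m(n)$ the *parents* of the index $n+1$. Every index is its own *ancestor of order* $0$, and a parent of an ancestor of order $t$ is an ancestor of order $t+1$. Our condition on the delays is the following.

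**(D)** There is $L\in\mathbb N$ such that, for all $i$ and $n$, any two indices in $[d_i(n),n+1]$ have a common ancestor, of order at most $L$ for each of them.

Condition (D) bounds a number of generations and places no bound on $n-d_i(n)$. It is in the spirit of the scrambling condition for Markov chains [16].

**Lemma 2.4** *If every $d_i$ has the form (1.2), then (D) holds with $L=2$.*

*Proof* Let $d_i(n)=s_j$ and $l\in[s_j,n+1]$. If $j=1$, then $l=1$ or $1$ is a parent of $l$. Let $j\ge2$. Then $t_{j-1}\le l-1<t_{j+1}$, so $s_{j-1}$ or $s_j$ is a parent of $l$. Also $t_{j-1}\le s_j-1<t_j$, so $s_{j-1}$ is a parent of $s_j$. Thus $s_{j-1}$ is an ancestor of order at most $2$ of every such $l$. □

As is usual for asynchronous iterations [10, 17], we divide time into *epochs*. Put $N_0=1$. For $e\ge1$, let $N_e$ be the least $N$ such that $d_i(n)>N_{e-1}$ for all $i$ and all $n\ge N$. Then $N_e>N_{e-1}$. Set
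$$I_0=\{1\},\qquad I_e=(N_{e-1},N_e].$$
In Example 1.1, an epoch ends as soon as every subproblem has been solved again. For $e\ge1$, the definition and the minimality of $N_e$ give two facts.

- (E1) All parents of an index in $I_e$ lie in $I_{e-1}\cup I_e$.
- (E2) For some $i$ we have $d_i(N_e-1)\le N_{e-1}$. Hence, under (D), any two indices in $[N_{e-1},N_e]$ have a common ancestor of order at most $L$.

For a sequence $\{x_n\}$ we write
$$\omega_e=\max\{\|x_j-x_l\|:j,l\in I_{e-1}\cup I_e\}.$$

The next lemma is the main tool. The observation that the largest distance to a solution decreases from epoch to epoch is known [10]. The additional point is that all iterates of an epoch stay close to the farthest one, however long the epoch is.

**Lemma 2.5** *Let (D) hold, let $\lambda_1,\dots,\lambda_m>0$ have sum $1$, and let $c,\beta>0$ and $e_0\ge0$. Let $\{x_n\}\subset H$, $z\in H$ and $\rho:H\to[0,+\infty)$. Suppose that for all $n\ge N_{e_0}$ and $j\in\mathbb N$,*
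$$c\Big(\rho(x_{n+1})+\max_i\|x_{n+1}-x_{d_i(n)}\|\Big)^2\le\sum_i\lambda_i\|x_{d_i(n)}-z\|^2-\|x_{n+1}-z\|^2,\tag{2.3}$$
$$\|x_{n+1}-x_j\|\le\sum_i\lambda_i\|x_{d_i(n)}-x_j\|+\beta\rho(x_j).\tag{2.4}$$
*Then $\lim\|x_n-z\|$ exists, and there are $j_e\in I_e$ such that*
$$\sum_{e>e_0}\big(\rho(x_{j_e})^2+\omega_e^2\big)\le\Gamma\max_{j\in I_{e_0}}\|x_j-z\|^2,\tag{2.5}$$
*where $\Gamma$ depends only on $L$, $c$, $\beta$ and $\lambda=\min_i\lambda_i$.*

*Proof* The letter $\Gamma$ denotes constants with the stated dependence, which may change from line to line. For $e\ge e_0$, choose $j_e\in I_e$ maximizing $\|x_j-z\|$ over $I_e$, and put
$$p_e=x_{j_e},\qquad M_e=\|p_e-z\|^2,\qquad R_e=\max_{l\in I_e}\|x_l-p_e\|.$$
By (E1), (2.3) and induction along $I_e$, we have $M_e\le M_{e-1}$ for $e>e_0$. For $e\ge e_0+2L$ put $\eta_e=(M_{e-2L}-M_e)^{1/2}$. Telescoping gives
$$\sum_e\eta_e^2\le2LM_{e_0}.\tag{2.6}$$

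*Step 1. Ancestors of $j_e$.* Fix $e\ge e_0+2L$ and put $b_j=M_{e-2L}-\|x_j-z\|^2$. These numbers are nonnegative on $I_{e-2L}\cup\dots\cup I_e$. By (E1), this set contains all ancestors of $j_e$ of order at most $2L$. If $n+1$ is an ancestor of order less than $2L$, then $n\ge N_{e_0}$, and (2.3) reads
$$\sum_i\lambda_ib_{d_i(n)}+c\Big(\rho(x_{n+1})+\max_i\|x_{n+1}-x_{d_i(n)}\|\Big)^2\le b_{n+1}.$$
Since $b_{j_e}=\eta_e^2$, induction gives $b_q\le\lambda^{-t}\eta_e^2$ for each ancestor $q$ of order $t\le2L$. The expression in parentheses is therefore at most $\Gamma\eta_e$ at each ancestor of order less than $2L$. Summing along a chain of parents, we obtain
$$\rho(p_e)\le\Gamma\eta_e,\qquad\|x_q-p_e\|\le\Gamma\eta_e\tag{2.7}$$
for every ancestor $q$ of $j_e$ of order at most $2L$.

*Step 2. Consecutive epochs.* Let $e>e_0+2L$. By (E2), $j_e$ and $N_{e-1}$ have a common ancestor of order at most $L$, and this ancestor is at most $N_{e-1}$. By (E1), the chain leading to it from $j_e$ contains an index $q\in I_{e-1}$. By (E2) again, $q$ and $j_{e-1}$ have a common ancestor of order at most $L$. Thus $j_e$ and $j_{e-1}$ have a common ancestor of order at most $2L$, and (2.7) gives
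$$\|p_e-p_{e-1}\|\le\Gamma(\eta_e+\eta_{e-1}).\tag{2.8}$$

*Step 3. The other iterates.* Let $e\ge e_1:=e_0+3L$, and put
$$\delta_e=\eta_{e-L}+\dots+\eta_e,\qquad Q_e=\max\{\|x_j-p_e\|:j\in I_{e-L}\cup\dots\cup I_e\}.$$
By (2.8),
$$Q_e\le\max_{e-L\le e'\le e}R_{e'}+\Gamma\delta_e.\tag{2.9}$$
Take $l\in I_e$. By (E2), there is a chain $l=l_0,l_1,\dots,l_s$ with $s\le L$ in which $l_{t+1}$ is a parent of $l_t$ and $l_s$ is an ancestor of $j_e$ of order at most $L$. Put $v_t=Q_e-\|x_{l_t}-p_e\|\ge0$. For $t<s$, all parents of $l_t$ lie in $I_{e-L}\cup\dots\cup I_e$. So (2.4) with $j=j_e$ yields
$$v_t\ge\lambda v_{t+1}-\beta\rho(p_e).$$
Hence $v_0\ge\lambda^Lv_s-L\beta\rho(p_e)$. With $\theta=1-\lambda^L<1$, this and (2.7) give
$$\|x_l-p_e\|\le\theta Q_e+\|x_{l_s}-p_e\|+L\beta\rho(p_e)\le\theta Q_e+\Gamma\eta_e.$$
Maximize over $l$ and use (2.9). If the maximum in (2.9) is attained at $e'=e$, move $\theta R_e$ to the left side. In either case,
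$$R_e\le\theta\max_{e-L\le e'<e}R_{e'}+\Gamma\delta_e,\qquad e\ge e_1.\tag{2.10}$$

*Step 4. Summation.* Put $\vartheta=((1+\theta)/2)^{1/L}\in(0,1)$, so that $\theta\le\vartheta^L$. With the constant of (2.10), define
$$W_e=2\sqrt{M_{e_0}}\quad(e_0\le e<e_1),\qquad W_e=\vartheta W_{e-1}+\Gamma\delta_e\quad(e\ge e_1).$$
Since $W_e\ge\vartheta W_{e-1}$ for all $e>e_0$, we have $W_{e'}\le\vartheta^{1-L}W_{e-1}$ whenever $e\ge e_1$ and $e-L\le e'<e$. Induction using (2.10) now gives $R_e\le W_e$ for all $e\ge e_0$. By Young's convolution inequality and (2.6),
$$\sum_{e\ge e_0}R_e^2\le\Gamma\Big(M_{e_0}+\sum_{e\ge e_1}\delta_e^2\Big)\le\Gamma M_{e_0}.$$
Moreover,
$$\omega_e\le2R_e+2R_{e-1}+\|p_e-p_{e-1}\|.$$
Together with (2.6)-(2.8), this bounds the part of the sum (2.5) with $e>e_1$. For the remaining $3L$ terms use $\omega_e^2\le4M_{e_0}$ and $c\rho(p_e)^2\le M_{e_0}$, the latter by (2.3).

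Finally, $\{M_e\}$ converges and $R_e\to0$, so $\{\|x_n-z\|\}$ converges. □

## 3 Main results

We keep the standing assumptions. Fix $r>0$ and parameters $r_n^i\ge r$ for $1\le i\le k+1$. The residual
$$\rho(x)=\sum_{i=1}^{k+1}\sigma_r^i(x)$$
is Lipschitz continuous and vanishes exactly on $\Omega$.

The first algorithm is (1.1) with a delay system of $m=k$ maps:
$$\begin{cases}u_n^i=T^{f_i}_{r_n^i}x_{d_i(n)},\quad 1\le i\le k,\\[2pt] \tau_n=(u_n^1+\dots+u_n^k)/k,\\[2pt] w_n=T^g_{r_n^{k+1}}A\tau_n,\\[2pt] y_n=P_C\big(\tau_n+\mu B(w_n-A\tau_n)\big).\end{cases}\tag{3.1}$$
In the second, $m=k+1$ and the subproblem for $g$ may be delayed as well:
$$\begin{cases}u_n^i=T^{f_i}_{r_n^i}x_{d_i(n)},\quad 1\le i\le k,\\[2pt] w_n=T^g_{r_n^{k+1}}Ax_{d_{k+1}(n)},\\[2pt] u_n^{k+1}=x_{d_{k+1}(n)}+\mu B(w_n-Ax_{d_{k+1}(n)}),\\[2pt] \tau_n=(u_n^1+\dots+u_n^{k+1})/(k+1),\\[2pt] y_n=P_C\tau_n.\end{cases}\tag{3.2}$$
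If $d_i(n)$ and $r_n^i$ are unchanged from the preceding step, then $u_n^i=u_{n-1}^i$ and nothing has to be recomputed.

**Theorem 3.1** (Weak convergence theorem) *Let the delay system satisfy (D), and let $r\le r_n^i\le\kappa r$ for some $\kappa\ge1$. Fix one of the schemes (3.1), (3.2). Let $\{x_n\}\subset C$ satisfy $x_{n+1}=y_n$ for all $n\ge N_{e_0}$; the case $e_0=0$ is the run from a single point $x_1\in C$. Then:*

*(i) $\{x_n\}$ and all the $\{u_n^i\}$ converge weakly to one point $p\in\Omega$, and $w_n\rightharpoonup Ap$.*

*(ii) There is $\Gamma$, depending only on $k$, $L$, $\kappa$ and $\gamma$, such that*
$$\sum_{e>e_0}\Big(\max_{n\in I_e}\rho(x_n)^2+\omega_e^2\Big)\le\Gamma\max_{j\in I_{e_0}}\|x_j-z\|^2,\qquad\forall z\in\Omega.\tag{3.3}$$

*If $d_i(n)=n$ for all $i$ and $n$, the upper bound on $r_n^i$ is not needed.*

*Proof* Fix $z\in\Omega$ and put
$$\Delta_n=\frac1m\sum_{i=1}^m\|x_{d_i(n)}-z\|^2-\|y_n-z\|^2.$$
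Let $\zeta_n^i$ be the point at which $U^i_{r_n^i}$ is evaluated. Thus $\zeta_n^i=x_{d_i(n)}$ for $i\le m$, and $\zeta_n^{k+1}=\tau_n$ in (3.1). Let $v_n$ be the point that is projected onto $C$, so that $v_n=U^{k+1}_{r_n^{k+1}}\tau_n$ in (3.1) and $v_n=\tau_n$ in (3.2). Lemma 2.3(a), (2.2) and (2.1) give
$$\|y_n-z\|^2\le\|\tau_n-z\|^2\le\frac1m\sum_{i=1}^m\|x_{d_i(n)}-z\|^2\tag{3.4}$$
and, when the discarded terms are kept,
$$\Delta_n\ge\frac\gamma m\sum_{i=1}^{k+1}\sigma^i_{r_n^i}(\zeta_n^i)^2+\frac1m\sum_{i=1}^m\|u_n^i-\tau_n\|^2+\|v_n-y_n\|^2.\tag{3.5}$$
By (3.5) and Lemma 2.3(b), consecutive points of each chain
$$x_{d_i(n)},\quad u_n^i,\quad\tau_n,\quad v_n,\quad y_n$$
differ by at most a constant times $\sqrt{\Delta_n}$. By Lemma 2.3(b) and (c),
$$\sigma_r^i(y_n)\le\sigma^i_{r_n^i}(\zeta_n^i)+\sqrt2\,\|y_n-\zeta_n^i\|.$$
For $i=k+1$, the right side also bounds $\sqrt\mu\|w_n-Ay_n\|$. Consequently there is $\Gamma_0$, depending only on $k$ and $\gamma$, such that
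$$\rho(y_n)+\max_{i\le m}\|y_n-x_{d_i(n)}\|+\max_{i\le m}\|y_n-u_n^i\|+\sqrt\mu\,\|w_n-Ay_n\|\le\Gamma_0\sqrt{\Delta_n}.\tag{3.6}$$
So far we have used neither (D), nor the upper bound on $r_n^i$, nor the relation $x_{n+1}=y_n$.

With $x_{n+1}=y_n$, inequality (3.6) gives (2.3) with $\lambda_i=1/m$ and $c=\Gamma_0^{-2}$. Next let $y\in C$. All the maps involved are nonexpansive and $P_Cy=y$, so Lemma 2.3(b) and (c) give
$$\begin{aligned}\|y_n-y\|&\le\frac1m\sum_{i=1}^m\|x_{d_i(n)}-y\|+\sum_{i=1}^{k+1}\|U^i_{r_n^i}y-y\|\\&\le\frac1m\sum_{i=1}^m\|x_{d_i(n)}-y\|+\sqrt2\,\kappa\rho(y).\end{aligned}$$
This gives (2.4), and Lemma 2.5 applies. Since
$$\max_{n\in I_e}\rho(x_n)\le\rho(x_{j_e})+\sqrt2(k+1)\omega_e,$$
we obtain (3.3). We also obtain that $\lim\|x_n-z\|$ exists for every $z\in\Omega$. If there are no delays, then $I_e=\{e+1\}$ and $\Delta_n=\|x_n-z\|^2-\|x_{n+1}-z\|^2$, so both conclusions follow from (3.6) alone.

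Since $\{\|x_n-z\|\}$ converges and $d_i(n)\to\infty$, we have $\Delta_n\to0$. Hence $\rho(x_n)\to0$ by (3.6). If a subsequence of $\{x_n\}$ converges weakly to $q$, then its image under $A$ converges weakly to $Aq$. Lemma 2.2(a), applied to each $T_r^{f_i}$ and to $T_r^g$, shows that $q\in\Omega$. By Lemma 2.2(b), $x_n\rightharpoonup p\in\Omega$. Finally, (3.6) gives $u_n^i-x_{n+1}\to0$ and $w_n-Ax_{n+1}\to0$, which completes the proof of (i). □

Combining Theorem 3.1 with Lemma 2.4 gives the result announced in the introduction.

**Corollary 3.1** *Let $x_1\in C$ and $r\le r_n^i\le\kappa r$. Let $x_{n+1}=y_n$ be given by (3.1) or (3.2), with any schedule from Example 1.1 or Example 1.2. Then $\{x_n\}$ converges weakly to a point of $\Omega$. For every $\varepsilon>0$, at most*
$$\Gamma\,\operatorname{dist}(x_1,\Omega)^2/\varepsilon^2$$
*of the epochs $I_1,I_2,\dots$ contain an index $n$ with $\rho(x_n)>\varepsilon$. Here $\Gamma$ depends only on $k$, $\kappa$ and $\gamma$, and not on the schedule.*

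Lemma 2.5 also applies to operators without a common fixed point. Recall that $T:H\to H$ is *averaged* if, for some $\nu>0$ and all $x,y\in H$,
$$\|Tx-Ty\|^2\le\|x-y\|^2-\nu\|(x-y)-(Tx-Ty)\|^2.$$

**Corollary 3.2** *Let $T_0,\dots,T_m:H\to H$ be averaged, let $\lambda_1,\dots,\lambda_m>0$ have sum $1$, and suppose that $S=T_0\circ\sum_{i=1}^m\lambda_iT_i$ has a fixed point. Let the delay system satisfy (D). If*
$$x_{n+1}=T_0\Big(\sum_{i=1}^m\lambda_iT_ix_{d_i(n)}\Big)$$
*for all large $n$, then $\{x_n\}$ converges weakly to a fixed point of $S$.*

*Proof* In this proof put $\rho(y)=\|y-Sy\|$. For every $y\in H$,
$$\|x_{n+1}-Sy\|\le\sum_i\lambda_i\|x_{d_i(n)}-y\|.$$
This gives (2.4) with $\beta=1$. Taking $y=x_{n+1}$, it also gives $\rho(x_{n+1})\le\max_i\|x_{n+1}-x_{d_i(n)}\|$.

Let $Sz=z$, and put
$$h_i=x_{d_i(n)}-z,\qquad h_i'=T_ix_{d_i(n)}-T_iz,\qquad\bar h=\sum_i\lambda_ih_i',\qquad h=x_{n+1}-z.$$
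With a constant $\nu$ valid for all the operators, averagedness and (2.2) yield
$$\sum_i\lambda_i\|h_i\|^2-\|h\|^2\ge\sum_i\lambda_i\big(\nu\|h_i-h_i'\|^2+\|h_i'-\bar h\|^2\big)+\nu\|\bar h-h\|^2.$$
Since $h_i-h=x_{d_i(n)}-x_{n+1}$, (2.3) follows. By Lemma 2.5, $\lim\|x_n-z\|$ exists, and then (2.3) gives $\rho(x_n)\to0$. Now apply Lemma 2.2. □

For strong convergence we use the shrinking projection method of [18], as in [1]. Neither (D) nor an upper bound on $r_n^i$ is needed.

**Theorem 3.2** (Strong convergence theorem) *Take any delay system and any $r_n^i\ge r$. Let $x_1\in C_1=C$, compute $u_n^i,\tau_n,w_n,y_n$ by (3.1) or (3.2), and put*
$$\begin{cases}C_{n+1}=\Big\{v\in C_n:\|y_n-v\|^2\le\|\tau_n-v\|^2\le\frac1m\sum_{i=1}^m\|x_{d_i(n)}-v\|^2\Big\},\\[2pt] x_{n+1}=P_{C_{n+1}}x_1.\end{cases}\tag{3.7}$$
*Then $\{x_n\}$ and all the $\{u_n^i\}$ converge strongly to $p=P_\Omega x_1$, and $w_n\to Ap$.*

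*Proof* The terms $\|v\|^2$ cancel in both inequalities of (3.7), so each $C_n$ is closed and convex. By (3.4), $\Omega\subset C_n$. Thus the sequence is well defined and $\|x_n-x_1\|\le\operatorname{dist}(x_1,\Omega)$. For $l\ge n$, (2.1) gives
$$\|x_l-x_n\|^2\le\|x_l-x_1\|^2-\|x_n-x_1\|^2.$$
Hence $\{x_n\}$ is a Cauchy sequence, and its limit $p$ lies in every $C_n$.

Taking $v=p$ in (3.7) and using $d_i(n)\to\infty$, we get $y_n\to p$. Therefore $\Delta_n\to0$. By (3.6), $\rho(p)=0$, $u_n^i\to p$ and $w_n\to Ap$. Since $p\in\Omega$ and $\|p-x_1\|\le\operatorname{dist}(x_1,\Omega)$, we have $p=P_\Omega x_1$. □

We return to the iteration $x_{n+1}=y_n$ and ask what the delays must satisfy. For the trivial SEP with $H_1=H_2=C=K=\mathbb R$, $A=I$ and $f_i=g=0$, both schemes reduce to
$$\xi_{n+1}=\frac1m\sum_{i=1}^m\xi_{d_i(n)}.\tag{3.8}$$
The next theorem and Theorem 3.1 together show that, for nondecreasing delay maps, (D) is equivalent to the validity of (3.3).

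**Theorem 3.3** (Necessity of (D) for the estimate) *Let every $d_i$ be nondecreasing. Suppose there is $\Gamma>0$ such that*
$$\sum_{e>e_0}\omega_e^2\le\Gamma\max_{j\in I_{e_0}}\xi_j^2$$
*for every $e_0\ge0$ and every real sequence satisfying (3.8) for $n\ge N_{e_0}$. Then (D) holds.*

*Proof* By (E1), (E2) and monotonicity, every index in $I_e$ with $e\ge1$ has a parent in $I_{e-1}$. Fix an integer $E\ge4\Gamma$. By (E1), it suffices to find a common ancestor of order at most $4mE$ for any $j,l\in I_{e-1}\cup I_e$. If $e\le E$, the index $1$ will do.

Let $e>E$ and $e_0=e-E$. For a solution of (3.8) and $e'\ge e_0$, all values on later epochs lie in the convex hull of the values on $I_{e'}$. Hence $\omega_{e'}$ is nonincreasing for $e'>e_0$. If $|\xi_q|\le1$ on $I_{e_0}$, it follows that $E\omega_e^2\le\Gamma$, and so
$$|\xi_j-\xi_l|\le\tfrac12.\tag{3.9}$$

Start a random walk at $j$. From $n+1$ it moves to $d_i(n)$, with $i$ chosen uniformly, and it stops on reaching $I_{e_0}$. Let $\pi_j$ be the law of its final position, and define $\pi_l$ likewise. Then $\xi_j=\sum_q\pi_j(q)\xi_q$, and similarly for $l$. Choosing $\xi_q=\operatorname{sign}(\pi_j(q)-\pi_l(q))$ on $I_{e_0}$, we get from (3.9)
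$$\sum_q\min\{\pi_j(q),\pi_l(q)\}=1-\tfrac12\sum_q|\pi_j(q)-\pi_l(q)|\ge\tfrac34.$$
Each move enters the preceding epoch with probability at least $1/m$, so each walk has expected length at most $mE$. By Markov's inequality, paths longer than $4mE$ carry at most $1/4$ of the mass of each law. After these paths are removed, the sum of the minima is still at least $1/4$. Any $q$ contributing to it is the required ancestor. □

In finite dimensions, convergence itself can be characterized for all delay systems.

**Theorem 3.4** (Finite-dimensional criterion) *Fix one of the schemes (3.1), (3.2) and a delay system. The following are equivalent.*

*(a) Every real sequence satisfying (3.8) for all large $n$ converges.*

*(b) For every SEP satisfying the standing assumptions with $\dim H_1<\infty$, and all parameters $r_n^i\ge r$, every sequence in $C$ satisfying $x_{n+1}=y_n$ for all large $n$ converges to a point of $\Omega$.*

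*Proof* The trivial SEP shows that (b) implies (a).

Assume (a). Given $\xi_1,\dots,\xi_N$, continue the sequence by (3.8). Its limit is a positive linear function of the data and preserves constants. So the limit equals $\sum_j\pi^N(j)\xi_j$ for a probability vector $\pi^N$. This vector vanishes for $j<\min\{d_i(n):i\le m,\ n\ge N\}$, and this minimum tends to infinity with $N$.

Let $\{x_n\}$ be as in (b). It is bounded by (3.4). For $z\in\Omega$ put $M(z)=\limsup_n\|x_n-z\|^2$. Let $N$ be large. By (3.4) and induction, $\|x_n-z\|^2$ is dominated by the solution of (3.8) having the same first $N$ terms. Therefore
$$M(z)\le\sum_j\pi^N(j)\|x_j-z\|^2.$$
On the support of $\pi^N$ we have $\|x_j-z\|^2\le M(z)+o(1)$ as $N\to\infty$. Hence
$$\sum_j\pi^N(j)\,\big|\|x_j-z\|^2-M(z)\big|\to0.\tag{3.10}$$

Let $z_1,z_2,\dots$ be dense in $\Omega$. Summing (3.10) over $z_1,\dots,z_s$, we can choose indices $n_s\to\infty$ such that $\|x_{n_s}-z_t\|^2\to M(z_t)$ as $s\to\infty$, for every $t$. For $z=z_1$ this forces $\Delta_{n_s-1}\to0$, so $\rho(x_{n_s})\to0$ by (3.6). A subsequence of $\{x_{n_s}\}$ therefore converges to some $p\in\Omega$, and $M(z_t)=\|p-z_t\|^2$ for all $t$. Thus
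$$\limsup_n\|x_n-p\|\le2\|p-z_t\|$$
for all $t$. By density, $x_n\to p$. □

**Remark 3.1** With $d_i(n)=n$ and $r_n^i=r_n$ in (3.1), Theorems 3.1 and 3.2 give the two main theorems of [1]. With the schedule of Example 1.1, Corollary 3.2 gives weak convergence of the error-free iteration of [9] with fixed operators, without the window assumption.

**Remark 3.2** The requirement $t_j<s_{j+1}$ in (1.2) cannot be weakened to $t_j\le s_{j+1}$, even on the real line.

**Example 3.1** In (3.1) take $k=2$, $H_1=H_2=C=\mathbb R$, $K=(-\infty,0]$, $A=I$, $f_1=f_2=g=0$, $\mu=3/2$ and $x_1=1$. Then $\Omega=K$. Put $t_0=1$ and $t_j=1+j(j-1)/2$ for $j\ge1$. Let $d_1(n)=n$, and let $d_2(n)=t_{j-1}$ for $t_j\le n<t_{j+1}$. Thus the second processor has $s_{j+1}=t_j$.

The iteration is $x_{n+1}=\tau_n-\frac32\max\{\tau_n,0\}$, which gives $x_2=-1/2$, $x_3=-1/8$ and $x_4=-7/32$. For $n\ge4$ both inputs are negative, so $x_{n+1}=(x_n+x_{d_2(n)})/2$. Since $t_{j+1}-t_j=j$,
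$$x_{t_{j+1}}-x_{t_j}=-(1-2^{-j})\,(x_{t_j}-x_{t_{j-1}}),\qquad j\ge3.$$
As $x_{t_3}\ne x_{t_2}$ and $\prod_j(1-2^{-j})>0$, the sequence $\{x_n\}$ does not converge.

## 4 Conclusion

For regularization parameters bounded above and away from zero, He's weak convergence theorem remains true under every delay system satisfying (D). In particular, the subproblems may be solved in any order, each infinitely often, and with the unbounded computing times of (1.2). Two questions remain in infinite dimensions: whether the upper bound on the parameters can be dropped when delays are present, and whether condition (a) of Theorem 3.4 suffices for weak convergence. Our argument depends on keeping the old solutions in the average, so it does not settle the convergence of unrestricted products.
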